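# ESTIMATING MULTIVARIATE EXTREMAL DEPENDENCE NEAR PERFECT DEPENDENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately the Pickands dependence function of an extreme-value copula can be estimated from $n$ independent observations when all pairwise Spearman's rhos are at least $1-\sigma^2$. In any fixed dimension, the minimax uniform risk has order $\sigma/\sqrt n$ if the margins are known. If they are unknown, its order is $\sigma/\sqrt n+\min(\sigma,1/n)$, up to logarithmic factors in the second term. The rank-based Pickands, CFG, Hall–Tajvidi and madogram estimators miss this rate when $(\log n)^4/n\ll\sigma\ll1$, since their worst-case bias is then at least of order $\sqrt{\sigma/n}$. We present a penalized madogram with risk $O(\sigma/\sqrt n+(\log n)^2/n)$. It requires neither knowledge of $\sigma$ nor smoothness of the copula.

*2020 Mathematics Subject Classification.* Primary 62G05; Secondary 62G32, 62C20.

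*Key words and phrases.* Extreme-value copula, Pickands dependence function, madogram, perfect dependence, minimax risk.

## 1. INTRODUCTION

Let $(X_1,\dots,X_d)$, $d\ge2$, have continuous marginal distribution functions (df's) $F_j$, and put $U_j=F_j(X_j)$. We assume that the df of $\mathbf U=(U_1,\dots,U_d)$ is an extreme-value copula,
$$C(\mathbf u)=\exp\{-\ell(-\log u_1,\dots,-\log u_d)\}.$$
The stable tail dependence function $\ell$ is convex, homogeneous of order one, and nondecreasing and 1-Lipschitz in each argument. Its restriction to the unit simplex $\mathcal S_{d-1}$ is the Pickands dependence function $A$. We have $m\le A(\mathbf w)\le1$, where $m=m(\mathbf w)=\max_jw_j$, and the lower bound corresponds to perfect dependence.

The usual estimators of $A$ exploit the fact that
$$\eta(\mathbf w)=\bigvee_{j=1}^dU_j^{1/w_j}$$
has df $t^{A(\mathbf w)}$ on $[0,1]$, with the convention $u^{1/0}=0$ for $u<1$. Matching the mean of $-\log\eta$ gives the estimator of Pickands ([17]) and its variant by Hall and Tajvidi ([13]). Matching that of $\log(-\log\eta)$ gives the CFG estimator (Capéraà *et al.* [6]). Matching that of $\eta$ gives the FF estimator of Ferreira ([9]), a multivariate madogram (see also Naveau *et al.* [16]; Marcon *et al.* [14]).

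Root-$n$ limit theorems for rank-based estimators under a fixed smooth copula are found in Genest and Segers ([11]), Bücher *et al.* ([4]), Gudendorf and Segers ([12]) and [9, 14]. Non-smooth dependence functions are treated in Bücher *et al.* ([5]). For the related threshold estimators, minimax rates are due to Drees and Huang ([8]), and finite-sample linearizations under smoothness conditions to Bücher *et al.* ([3]). The root-$n$ limits degenerate at perfect dependence, and we know of no result giving the attainable accuracy close to it.

The simulation study in [9] shows that this region is special. It includes the logistic model with parameter $0.01$. There, the mean integrated squared error of the FF estimator drops by a factor of about 100 when $n$ goes from 100 to 1000. At $n=1000$, the errors of two asymptotically equivalent estimators differ by a factor above 700. This raises two questions. How well can $A$ be estimated under almost perfect dependence, and does the method of moments achieve it?

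We measure the distance to perfect dependence through the Spearman's rhos $\rho_{jk}$, by
$$\sigma(C)^2=1-\min_{j,k}\rho_{jk}=6\max_{j,k}E(U_j-U_k)^2\in[0,1].$$
In the logistic model, $\sigma(C)$ has the order of the dependence parameter. Let $\mathcal C_\sigma$ be the set of extreme-value copulas with $\sigma(C)\le\sigma$. For fixed $d$, we show that the minimax uniform risk over $\mathcal C_\sigma$ has the following orders.

| Range of $\sigma$ | Known margins | Unknown margins |
|---|---|---|
| $\sigma\ge(\log n)^2/\sqrt n$ | $\sigma/\sqrt n$ | $\sigma/\sqrt n$ |
| $1/n\le\sigma\le1/\sqrt n$ | $\sigma/\sqrt n$ | $1/n$, up to logarithms |
| $\sigma\le n^{-1-\epsilon}$, $\epsilon>0$ fixed | $\sigma/\sqrt n$ | $\sigma$ |

The moment estimators do not attain these rates. At $\sigma=n^{-1/2}$, for instance, their worst-case bias is at least of order $n^{-3/4}$, while an error of order $(\log n)^2/n$ is achievable from ranks.

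Section 2 presents the new estimator and bounds its risk. Section 3 compares it with the moment estimators. The minimax risk is derived in Section 4, and Section 5 contains a short discussion.

## 2. A PENALIZED ESTIMATOR OF THE PICKANDS DEPENDENCE FUNCTION

Consider $n$ independent observations, with unobserved copula sample $(U_{ij})$. Let $\widehat U_{ij}$ be the rank of $X_{ij}$ within the $j$th coordinate, divided by $n+1$. We write $P$ for the law of $\mathbf U$, $\mathbb P_n$ for the empirical law of the copula sample, and
$$\lambda_n=(\log n)^2/n.$$
The positive constants $c$, $K$ and $n_0$ depend only on $d$ and may change from line to line.

Put $\theta=\ell(1,\dots,1)$, $\delta=\theta-1$ and $\Delta=\max_jU_j-\min_jU_j$. Since $\delta/(2+2\theta)=E\max_jU_j-1/2\le E\Delta$ and $A(\mathbf w)\le m\theta$, we have
$$E\Delta^2\le K\sigma(C)^2,\qquad 0\le A(\mathbf w)-m\le\delta\le K\sigma(C).\tag{1}$$

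Let $T_{ij}=U_{ij}^{1/w_j}$, $\widehat T_{ij}=\widehat U_{ij}^{1/w_j}$ and $\widehat\eta_i=\max_j\widehat T_{ij}$. The FF estimator is $\widehat\nu/(1-\widehat\nu)$, where $\widehat\nu=n^{-1}\sum_i\widehat\eta_i$ estimates $\nu=E\eta=A/(1+A)$. For $x<1$, let $\Psi_{\mathbf w}(x)$ be the point of $[m,1]$ nearest to $x/(1-x)$. This map is 4-Lipschitz and sends $\nu(\mathbf w)$ to $A(\mathbf w)$. Our pilot estimates are
$$\widehat a(\mathbf w)=\Psi_{\mathbf w}(\widehat\nu(\mathbf w)),\qquad \widehat\delta=d\,\widehat a(1/d,\dots,1/d)-1.$$

A *labelling* is an array $q=(q_{ij})$ with $q_{ij}\ge0$ and $\sum_jq_{ij}=1$ for each $i$. Observe that
$$\widehat\nu=\max_qL(q),\qquad L(q)=\frac1n\sum_{i,j}q_{ij}\widehat T_{ij}.$$
The maximizing labels follow the errors of the ranks, and this inflates $\widehat\nu$. The true label, on the other hand, is independent of the true maximum (Lemma 2.2). We therefore penalize labellings that are unevenly spread, at all scales simultaneously.

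Suppose first that $\min_jw_j\ge\lambda_n$. Let $\mu_a$ be the law with df $t^a$ on $(0,1]$, put $\bar q_j=n^{-1}\sum_iq_{ij}$, and define the signed measures
$$D_j(I)=\frac1n\sum_{i=1}^nq_{ij}\mathbb 1(\widehat T_{ij}\in I)-\bar q_j\,\mu_{\widehat a}(I).$$
Let $\mathcal D_j$ be the set of dyadic intervals $((r-1)2^{-l},r2^{-l}]\subset(0,1]$ with $2^l\le nw_j$, and set
$$\operatorname{pen}(q)=\sum_{j=1}^d\frac1{w_j}\sum_{I\in\mathcal D_j}D_j(I)^2.$$
Call $q$ *admissible* if
$$(m-w_j)\,\bar q_j\le\widehat\delta\,w_j+\sqrt{\lambda_nw_j},\qquad j=1,\dots,d.\tag{2}$$
The labelling concentrated on a coordinate with $w_j=m$ is always admissible. We define
$$\widetilde\nu(\mathbf w)=\max_{q\text{ admissible}}\{L(q)-\operatorname{pen}(q)\},\qquad \widetilde A_n(\mathbf w)=\Psi_{\mathbf w}(\widetilde\nu(\mathbf w)).$$
If $\min_jw_j<\lambda_n$, we evaluate $\widetilde\nu$ at the point with coordinates $(1-d\lambda_n)w_j+\lambda_n$ instead. Each value of $\widetilde\nu$ is the solution of a concave quadratic program, and $\widetilde A_n$ satisfies the bounds $m\le\widetilde A_n\le1$, hence also the endpoint constraints.

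**Theorem 2.1.** *For $n\ge n_0$, every extreme-value copula $C$ and all continuous margins,*
$$E\|\widetilde A_n-A\|_\infty\le K\left(\frac{\sigma(C)}{\sqrt n}+\frac{(\log n)^2}{n}\right).$$

We need three lemmas. The independence in the first is a classical consequence of max-stability.

**Lemma 2.2.** *Let all $w_j>0$. Let $J$ be the smallest index maximizing $T_j=U_j^{1/w_j}$, and put $\pi_j=P(J=j)$. Then $J$ is independent of $\eta$, and*
$$A(\mathbf w)\pi_j\le w_j,\qquad (m-w_j)\pi_j\le\delta w_j.$$
*If $\ell$ is differentiable at $\mathbf w$, the maximizing index is almost surely unique.*

*Proof.* The vector $(-1/\log U_j)_j$ is distributed as the componentwise maximum of a Poisson process. In polar coordinates for the norm $\max_jw_j|y_j|$, its intensity is $r^{-2}dr\,\Lambda(d\mathbf y)$, where $\ell(\mathbf x)=\int\max_jx_jy_j\,\Lambda(d\mathbf y)$ (Beirlant *et al.* [1], Section 8.2). Consider the point of largest norm. Its norm determines $\eta$. Its direction $\mathbf y$ is independent of the norm, has law $\Lambda/A$, and determines the set $\{j:w_jy_j=1\}$ of maximizers. This proves the independence.

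The events $\{J=j,\,U_j>1-h\}$ thus have probabilities $\pi_j\{1-(1-h)^{A/w_j}\}\le h$. They are disjoint and contained in $\{\max_jU_j>1-h\}$, which has probability $1-(1-h)^\theta$. Letting $h\downarrow0$ gives $A\pi_j/w_j\le1$ and $\sum_j\pi_j(A/w_j-1)\le\delta$. Both inequalities follow, as $A\ge m$.

Finally, the right partial derivative of $\ell$ at $\mathbf w$ in the $j$th argument is $A\,P(T_j=\eta)/w_j$. Under differentiability, Euler's identity yields $\sum_jP(T_j=\eta)=1$. $\square$

We call an increasing homeomorphism $G$ of $[0,1]$ *$\varepsilon$-regular* if $\big||G(I)|^{1/2}-|I|^{1/2}\big|\le\varepsilon$ for every interval $I$, where $|I|$ denotes length.

**Lemma 2.3.** *If $G$ is $\varepsilon$-regular and $\beta\ge1$, then $t\mapsto G(t^{1/\beta})^\beta$ is $4\sqrt\beta\,\varepsilon$-regular.*

*Proof.* Represent $[u,v]$ by the point $(\sqrt u,\sqrt{v-u},\sqrt{1-v})$ in the positive octant of the unit sphere. The points representing $[u,v]$ and $[G(u),G(v)]$ are at geodesic distance at most $\pi\sqrt3\,\varepsilon/2$. In the spherical coordinates $v=\sin^2\vartheta$, $u=v\cos^2\varphi$,
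$$f:=(v^\beta-u^\beta)^{1/2}=\sin^\beta\vartheta\,(1-\cos^{2\beta}\varphi)^{1/2}.$$
The inequality $\beta x^{\beta-1}(1-x)\le1-x^\beta$, applied with $x=v$ and with $x=\cos^2\varphi$, gives $(\partial_\vartheta f)^2\le\beta$ and $(\partial_\varphi f/\sin\vartheta)^2\le\beta$. The octant is geodesically convex, so $f$ is $\sqrt{2\beta}$-Lipschitz on it. It remains to note that $\pi\sqrt6/2<4$. $\square$

**Lemma 2.4.** *The variable $\Xi=\sup_{\mathbf w,j}\big|(\mathbb P_n-P)(\eta(\mathbf w)-U_j^{1/m})\big|$ satisfies $E\Xi\le K\sigma(C)/\sqrt n$.*

*Proof.* Let $V_x=\min_jU_j+x\Delta$ for $0\le x\le1$. For any $\zeta\in[V_0,V_1]$,
$$\zeta^{1/m}-V_0^{1/m}=\frac1m\int_0^1\!\!\int_0^1\Delta\,\mathbb 1\big(\zeta>V_x,\ V_x^{1/m-1}>r\big)\,dr\,dx.$$
Apply this to $\zeta=\eta^m=\max_lU_l^{m/w_l}$ and to $\zeta=U_j$. In both cases, the event in the indicator belongs to the class $\mathcal B_x$ of sets
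$$\{V_x>c_0\}\cap\bigcup_{l=1}^d\{\log V_x/\log U_l>c_l\},\qquad c_0,\dots,c_d\in[0,\infty].$$
This class picks out at most $(N+1)^{d+1}$ subsets of any $N$ points, so its Vapnik–Chervonenkis (VC) index is bounded in terms of $d$. By van der Vaart and Wellner ([18], Theorems 2.6.4 and 2.14.1), with envelope $\Delta$,
$$E\sup_{B\in\mathcal B_x}|(\mathbb P_n-P)\Delta\mathbb 1_B|\le K(E\Delta^2/n)^{1/2}.$$
Integrate over $x$ and use (1). $\square$

*Proof of Theorem 2.1.* Since $A$ is Lipschitz, it suffices to consider $\mathbf w$ with $\min_jw_j\ge\lambda_n$.

*Step 1: a good event.* Consider all sets $\{\mathbf U\le\mathbf u\}$, $\{U_j\in I\}$ and $\{J=j,U_j\in I\}$, where $\mathbf u$, $\mathbf w$, $j$ and the interval $I$ vary. In logarithmic coordinates they are intersections of at most $d+1$ half-spaces, so they form a VC class.

For a class with shatter coefficient $\mathbb S$, the relative deviation inequalities state that each of
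$$\sup_B\frac{PB-\mathbb P_nB}{\sqrt{PB}},\qquad \sup_B\frac{\mathbb P_nB-PB}{\sqrt{\mathbb P_nB}}$$
exceeds $x$ with probability at most $4\mathbb S(2n)e^{-nx^2/4}$ (Boucheron *et al.* [2], Theorem 5.1). Hence there are $K_0\ge2$, depending only on $d$, and an event $\Omega_n$ of probability at least $1-1/n$ on which all our sets satisfy
$$\big|\sqrt{\mathbb P_nB}-\sqrt{PB}\big|\le\varepsilon:=K_0\sqrt{(\log n)/n}.\tag{3}$$
We take $n$ so large that $\varepsilon^2\le\lambda_n$.

Let $G_j$ be the piecewise linear homeomorphism of $[0,1]$ with $G_j(\widehat U_{ij})=U_{ij}$ for all $i$. For every interval $I$, we have $|\mathbb P_n(U_j\in G_j(I))-|I||\le2/n$. Put
$$s=n^{-1}+\max_j\sup_u|G_j(u)-u|.$$
The Dvoretzky–Kiefer–Wolfowitz inequality gives $Es\le K/\sqrt n$. From now on we work on $\Omega_n$, where each $G_j$ is $2\varepsilon$-regular and $s\le K\varepsilon$.

The empirical copula $\widehat C_n(\mathbf u)=\mathbb P_n(U_j\le G_j(u_j)\text{ for all }j)$ is uniformly within $2\varepsilon+ds$ of $C$. Since $\widehat\nu-\nu=\int_0^1(C-\widehat C_n)(t^{w_1},\dots,t^{w_d})\,dt$, we get
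$$|\widehat a-A|\le K\varepsilon,\qquad|\widehat\delta-\delta|\le K\varepsilon.\tag{4}$$

Let $H_j(t)=G_j(t^{w_j})^{1/w_j}$ and $f_j(t)=t-H_j(t)$. Then $T_{ij}=H_j(\widehat T_{ij})$ and $\widehat T_{ij}-T_{ij}=f_j(\widehat T_{ij})$. Lemma 2.3 gives
$$|f_j(t)-f_j(t')|\le K\big(\varepsilon\sqrt{|t-t'|/w_j}+\varepsilon^2/w_j\big).\tag{5}$$
Using (5), and also the Lipschitz constant $1/w_j$ of $u^{1/w_j}$, we find
$$\|f_j\|_\infty\le\min\big(K\varepsilon/\sqrt{w_j},\ s/w_j\big).\tag{6}$$
With $M_j=\int f_j\,d\mu_{\widehat a}$, every labelling satisfies
$$L(q)=\frac1n\sum_{i,j}q_{ij}T_{ij}+\sum_j\bar q_jM_j+\sum_j\int f_j\,dD_j.\tag{7}$$

*Step 2: the penalty absorbs the last term of (7).* We use a dyadic decomposition of the kind familiar from bounds on transport distances (Fournier and Guillin [10]). For $I\in\mathcal D_j$ other than $(0,1]$, let $b_I$ be the value of $f_j$ at the right endpoint of $I$ minus its value at the right endpoint of the parent of $I$. Since $f_j(1)=0$, telescoping gives $f_j=\sum_Ib_I\mathbb 1_I+r_j$ on $(0,1]$. The finest intervals have length below $2/(nw_j)$, so (5) yields $\|r_j\|_\infty\le K\varepsilon^2/w_j$ and
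$$\sum_Ib_I^2\le K\sum_{l:\,2^l\le nw_j}\left(\frac{\varepsilon^2}{w_j}+\frac{2^l\varepsilon^4}{w_j^2}\right)\le\frac{K\lambda_n}{w_j}.$$

If $q$ is admissible, (2) gives $m\bar q_j\le(d+1)w_j$. The total variation of $D_j$ is then at most $2\bar q_j\le Kw_j$. From $|b_ID_j(I)|\le D_j(I)^2/w_j+w_jb_I^2/4$, we conclude that
$$\Big|\sum_j\int f_j\,dD_j\Big|\le\operatorname{pen}(q)+K\lambda_n.\tag{8}$$

*Step 3: the true labels are admissible and have a small penalty.* Let $q^*_{ij}=\mathbb 1(J_i=j)$, where $J_i$ is the value of $J$ for the $i$th observation. Put
$$Q_j(I)=\frac1n\sum_iq^*_{ij}\mathbb 1(\widehat T_{ij}\in I)=\mathbb P_n(J=j,\ T_j\in H_j(I)).$$
By (3) and Lemma 2.2, $Q_j(I)^{1/2}$ is within $\varepsilon$ of $\{\pi_j\mu_A(H_j(I))\}^{1/2}$. By Lemma 2.3 with $\beta=A/w_j$, the number $\mu_A(H_j(I))^{1/2}$ is within $8\varepsilon\sqrt\beta$ of $\mu_A(I)^{1/2}$. As $\pi_j\beta\le1$, it follows that $Q_j(I)^{1/2}$ is within $9\varepsilon$ of $\{\pi_j\mu_A(I)\}^{1/2}$. Thus
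$$\{Q_j(I)-\pi_j\mu_A(I)\}^2\le K\{\varepsilon^2w_j\mu_A(I)+\varepsilon^4\}.\tag{9}$$

Taking $I=(0,1]$ gives $|\bar q_j^*-\pi_j|\le K\varepsilon\sqrt{w_j}$. Lemma 2.2 and (4) now show that
$$(m-w_j)\bar q_j^*\le\widehat\delta w_j+K\varepsilon\sqrt{w_j},$$
so $q^*$ is admissible for $n\ge n_0$.

Moreover, $\mu_{\widehat a}-\mu_A$ has total variation at most $K|\widehat a-A|$, so $\bar q_j^*\mu_{\widehat a}-\pi_j\mu_A$ has total variation at most $K\varepsilon\sqrt{w_j}$. Together with (9), this shows that the intervals of length $2^{-l}$ contribute at most $K(\varepsilon^2w_j+2^l\varepsilon^4)$ to $\sum_ID_j(I)^2$. Summing over $l$ and $j$,
$$\operatorname{pen}(q^*)\le K\lambda_n.\tag{10}$$

*Step 4: the middle term of (7) cancels the marginal fluctuations.* We claim that, for admissible $q$ and each $j$,
$$\bar q_j\,\big|M_j+(\mathbb P_n-P)U_j^{1/m}\big|\le K(\delta s+\lambda_n).\tag{11}$$
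By (2) and (4),
$$(m-w_j)\bar q_j\le\delta w_j+K\sqrt{\lambda_nw_j}.\tag{12}$$
If $w_j<m/2$, then $\bar q_j\le K(\delta w_j+\sqrt{\lambda_nw_j})$. In this case (11) follows from (6) and from $|(\mathbb P_n-P)U_j^{1/m}|\le2s$.

Now let $w_j\ge m/2$. We have $M_j=M(w_j,\widehat a)$, where
$$M(v,a)=\int_0^1\{u^{1/v}-G_j(u)^{1/v}\}\,\frac av\,u^{a/v-1}\,du,\qquad\frac1{2d}\le v\le a\le1.$$
The derivative $g'$ of $g(u)=u^{1/v}$ is nondecreasing and at most $2d$. Extend it by constants outside $[0,1]$. Replacing the braces by $g'(u)(u-G_j(u))$ causes an error of at most $s\{g'(u+s)-g'(u-s)\}$, whose integral is at most $4ds^2$. Therefore
$$M(v,a)=\int_0^1(u-G_j(u))\,\frac a{v^2}\,u^{(1+a)/v-2}\,du+O(s^2).$$
The exponent is nonnegative, so the partial derivatives of the kernel with respect to $v$ and $a$ are bounded by $K(1+|\log u|)$. Hence
$$|M(w_j,\widehat a)-M(m,m)|\le Ks\{(m-w_j)+(\widehat a-m)+s\}.$$
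Also, $M(m,m)=-(\mathbb P_n-P)U_j^{1/m}+O(1/n)$, because $\mathbb P_nU_j^{1/m}$ is a Riemann sum of the monotone function $G_j^{1/m}$. Multiply by $\bar q_j$, and use (12) and $\widehat a-m\le\delta+K\varepsilon$. This proves (11).

*Step 5: conclusion.* Since $\sum_j\bar q_j=1$, (11) implies that every admissible $q$ satisfies
$$\Big|\mathbb P_n\eta+\sum_j\bar q_jM_j-\nu\Big|\le\Xi+K(\delta s+\lambda_n).$$
The first term of (7) is at most $\mathbb P_n\eta$, so (8) gives $\widetilde\nu\le\nu+\Xi+K(\delta s+\lambda_n)$. For $q=q^*$ that term equals $\mathbb P_n\eta$, so (8) and (10) give $\widetilde\nu\ge\nu-\Xi-K(\delta s+\lambda_n)$. These bounds hold on $\Omega_n$ for all $\mathbf w$ simultaneously, and $\|\widetilde A_n-A\|_\infty\le1$ off $\Omega_n$. Take expectations and use (1) and Lemma 2.4. $\square$

To first order, the penalty has no effect in the classical setting.

**Proposition 2.5.** *Fix $C$ and a point $\mathbf w$ with positive coordinates at which $\ell$ is differentiable. Then $\sqrt n\{\widetilde A_n(\mathbf w)-\widehat a(\mathbf w)\}\to0$ in probability.*

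*Proof.* Let $b=\max_j\|f_j\|_\infty\le s/\min_jw_j=O_P(n^{-1/2})$, and let $\Gamma$ be the gap between the two largest $T_j$. On $\Omega_n$, Step 3 gives
$$0\le\widehat\nu-\widetilde\nu\le\frac1n\sum_i(\widehat\eta_i-\widehat T_{iJ_i})+K\lambda_n\le2b\,\mathbb P_n(\Gamma\le2b)+K\lambda_n.$$
By Lemma 2.2, $\Gamma>0$ almost surely, so the right-hand side is $o_P(n^{-1/2})$. $\square$

## 3. COMPARISON WITH THE MOMENT ESTIMATORS

The rank-based Pickands and CFG estimators are given by
$$\frac1{\widehat A_n^P}=-\frac1n\sum_i\log\widehat\eta_i,\qquad\log\widehat A_n^{CFG}=-\gamma-\frac1n\sum_i\log(-\log\widehat\eta_i),$$
where $\gamma$ is Euler's constant. At each vertex $\mathbf e_j$, the quantities $1/\widehat A_n^P-1$ and $\log\widehat A_n^{CFG}$ equal non-random numbers of order $O(\lambda_n)$ that do not depend on $j$ (see [9, 12]). The usual endpoint corrections subtract these numbers from $1/\widehat A_n^P$ and $\log\widehat A_n^{CFG}$. The Hall–Tajvidi estimator is $\widehat A_n^P/\widehat A_n^P(\mathbf e_1)$.

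We examine these estimators in a max-linear model. Let $0<\sigma\le1$, $\alpha=\sigma/3$ and $0<p<1$. Take independent $W_0,W_1,W_2$ such that $1/W_0,1/W_1,1/W_2$ are exponential with rates $1-p$, $p/2$, $p/2$. Put
$$Z_1=W_0\vee(1+\alpha)W_1\vee(1-\alpha)W_2,\qquad Z_2=\dots=Z_d=W_0\vee(1-\alpha)W_1\vee(1+\alpha)W_2.$$
The variables $U_j=e^{-1/Z_j}$ are uniform, and their df $C_{\sigma,p}$ is an extreme-value copula with $\theta=1+p\alpha$. We have $|\log(Z_1/Z_2)|\le\sigma$, and the Gumbel density is at most $1/e$. Hence $|U_1-U_2|\le\sigma/e$ and $C_{\sigma,p}\in\mathcal C_\sigma$. At $\mathbf w^0=(1/2,1/2,0,\dots,0)$, we have $A(\mathbf w^0)=\theta/2$.

**Proposition 3.1.** *Let $\widehat A_n$ be the FF, Pickands, CFG or Hall–Tajvidi estimator, or the endpoint-corrected Pickands or CFG estimator. Under $C_{\sigma,1/2}$, for $n\ge n_0$ and $0<\sigma\le1$,*
$$E\widehat A_n(\mathbf w^0)-A(\mathbf w^0)\ge c\sqrt{\sigma/n}-K\lambda_n.$$

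*Proof.* Let $\widehat V_i=\widehat U_{i1}\vee\widehat U_{i2}$ and $V=U_1\vee U_2$. No value is taken more than twice by the $\widehat V_i$, so the estimators at $\mathbf w^0$ are bounded by a constant. The corrections therefore change them by $O(\lambda_n)$, and it suffices to treat the uncorrected FF, Pickands and CFG estimators.

These have the form $\Phi(n^{-1}\sum_ig(\widehat V_i))$, where $(g(u),\Phi(x))$ is, respectively,
$$\Big(u^2,\ \frac x{1-x}\Big),\qquad\Big(\log u,\ -\frac1{2x}\Big),\qquad\Big(-\log(-\log u),\ \frac{e^{x-\gamma}}2\Big).$$
In each case $\Phi$ is convex, $A(\mathbf w^0)=\Phi(Eg(V))$ and $c\le\Phi'(Eg(V))\le K$. It is thus enough to prove the stated lower bound for $Eg(\widehat V_1)-Eg(V)$.

Let $g_n(u)=Eg(Y_u)$, where $(n+1)Y_u-1$ is binomial with parameters $n-1$ and $u$. Given the first observation, $g(\widehat U_{1j})$ has mean $g_n(U_{1j})$. As $g$ is increasing,
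$$Eg(\widehat V_1)\ge Eg_n(V)+\tfrac12E\big[\mathbb 1(U_{11}=U_{12})\,|g(\widehat U_{11})-g(\widehat U_{12})|\big].\tag{13}$$

Consider the first term. With $h(u)=-\log u-\log(1-u)$, we have $|g'(u)|\le K/\{u(1-u)\}$ and $|g''|\le Kh''$. The first-order Taylor remainder of $g$ at $u$, evaluated at $y$, is bounded by $K$ times that of $h$. The latter is at most
$$\Big(\frac yu+\frac uy-2\Big)+\Big(\frac{1-y}{1-u}+\frac{1-u}{1-y}-2\Big).$$
Now $|EY_u-u|\le1/n$ and $E(1/Y_u)\le(n+1)/(nu)$, while $1-Y_u$ is distributed as $Y_{1-u}$. It follows that $|g_n(u)-g(u)|\le K/\{nu(1-u)\}$. Within $1/n$ of the endpoints we use $|g_n|\le K\log n$ instead, and obtain $\int_0^1|g_n-g|\le K(\log n)/n$. Since $V$ has density at most 2, we get $Eg_n(V)\ge Eg(V)-K\lambda_n$.

For the second term, note that $U_{11}=U_{12}\in[1/4,3/4]$ with probability at least $c$, because $Z_1=Z_2=W_0$ whenever $W_0\ge\frac43(W_1\vee W_2)$. Condition on $U_{11}=U_{12}=u$ in this range. Then $\Sigma=(n+1)(\widehat U_{11}-\widehat U_{12})$ is a sum of $n-1$ independent centered variables with values in $\{0,\pm1\}$. Its variance is
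$$v=2(n-1)(u-u^\theta)\ge cn\sigma.$$
From $E\Sigma^4\le v+3v^2$ and Hölder's inequality, $E|\Sigma|\ge v/\sqrt{1+3v}\ge(\sqrt v-1)/2$.

All three functions $g$ satisfy $|g(x)-g(y)|\ge x|x-y|$, and $\widehat U_{11}\ge1/8$ except with conditional probability $K/n$. The last term of (13) is therefore at least $c\sqrt{\sigma/n}-K/n$. $\square$

Suppose that $\sigma\to0$ and $n\sigma/(\log n)^4\to\infty$. By Theorem 2.1 and Proposition 3.1, the worst-case risk over $\mathcal C_\sigma$ of each of these estimators, divided by that of $\widetilde A_n$, tends to infinity.

## 4. THE MINIMAX RISK

Define
$$\mathcal R_n(\sigma)=\inf_{\widehat A}\ \sup_{C\in\mathcal C_\sigma}\ \sup_{F_1,\dots,F_d}E\|\widehat A-A\|_\infty.$$
The margins range over all continuous df's, and the infimum is over all estimators, rank-based or not. Let $\mathcal R_n^0(\sigma)$ be the same quantity when the margins are known to be uniform. Put
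$$\chi=1+\frac{\log n}{\log\{e+1/(n\sigma)\}}.$$
Note that $\chi\le1+\log n$ always, and $\chi\le1+1/\epsilon$ when $\sigma\le n^{-1-\epsilon}$.

**Theorem 4.1.** *For $n\ge n_0$ and $0<\sigma\le1$,*
$$c\,\frac\sigma{\sqrt n}\le\mathcal R_n^0(\sigma)\le K\frac\sigma{\sqrt n}$$
*and*
$$c\left\{\frac\sigma{\sqrt n}+\frac1{\chi^4}\min\Big(\sigma,\frac1n\Big)\right\}\le\mathcal R_n(\sigma)\le K\left\{\frac\sigma{\sqrt n}+\min\Big(\sigma,\frac{(\log n)^2}n\Big)\right\}.$$

The first lemma reduces the lower bound to ranks. It adapts a known use of Ramsey's theorem (see Moran *et al.* [15]).

**Lemma 4.2.** *Let $C_+$ and $C_-$ be copulas whose $n\times d$ rank arrays have laws at total variation distance at most $1/4$. For every Borel test $\phi$ with values in $[0,1]$, there are continuous margins, common to both copulas, under which $E_+\phi-E_-\phi\le1/2$.*

*Proof.* Put $\beta=1/24$ and take an integer $N\ge dn^2/\beta$. For $z\in\mathbb N^{n\times d}$, let $\bar\phi(z)$ be the mean of $\phi$ after independent uniform variables on $[0,1/2]$ are added to the entries of $z$.

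We color the subsets of $\mathbb N$ of size $nd$ as follows. Cut the subset into $d$ consecutive blocks of size $n$. For each rank array $r$, arrange block $j$ in column $j$ according to $r$, and call the result $z_r$. The color is the vector $(\lfloor\bar\phi(z_r)/\beta\rfloor)_r$.

There are finitely many colors, so Ramsey's theorem provides a set of size $Nd$ whose subsets of size $nd$ all have the same color. Cut it into $d$ consecutive blocks $z_j(1)<\dots<z_j(N)$. On arrays whose $j$th column consists of distinct elements of block $j$, the function $\bar\phi$ is within $\beta$ of a function $\phi_0\in[0,1]$ of the ranks alone.

Let the $\xi_{jk}$ be independent and uniform on $[0,1/2]$, put $h=\beta/(2nd)$, and set
$$X_{ij}=z_j(k)+\xi_{jk}+hU_{ij},\qquad k=\lceil NU_{ij}\rceil.$$
For fixed $\xi$, these are strictly increasing transformations of the coordinates. They preserve the copula and give continuous margins.

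Except with probability $\beta$, the indices $k$ are distinct within each column. In that case, the average of $\phi$ over $\xi$ is within $2ndh=\beta$ of $\bar\phi$, hence within $2\beta$ of $\phi_0$. The average of $E_+\phi-E_-\phi$ over $\xi$ is therefore at most $1/4+6\beta=1/2$, and some value of $\xi$ gives the required margins. $\square$

The second lemma rests on the following observation. Close to perfect dependence, the ranks compare the displacements $X_2-X_1$ only within small clusters of observations, and only through their differences. Differences of a few variables do not reveal the phase of a fast oscillation in their density. This is akin to the non-uniqueness of functions with given higher-order autocorrelations (Chazan and Weiss [7]).

**Lemma 4.3.** *For $n\ge2$ and $0<\sigma\le1$, there are $C_+,C_-\in\mathcal C_\sigma$ that satisfy the hypothesis of Lemma 4.2 and*
$$\|A_+-A_-\|_\infty\ge c\,\chi^{-4}\min(\sigma,1/n).$$

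*Proof. Construction.* For a small absolute constant $\kappa\le1/8$, put
$$\tau=\kappa\min(\sigma,1/n),\qquad b=(2n\tau)^{-1/2}\ge(2\kappa)^{-1/2}.$$
Let $k$ be the smallest integer, at least 2, with $b^{k-1}\ge n$. Then
$$\tau b\le1/2,\qquad \tau\le b^{-k}/2,\qquad k\le2+\frac{\log n}{\log b}\le2\chi,$$
where the last inequality uses $b^2\ge e+1/(n\sigma)$.

Let $\psi(z)=c_k(\sin z/z)^{2k}$ be a probability density. Its Fourier transform $\widehat\psi$ takes values in $[0,1]$ and is supported on $[-2k,2k]$. Also, $1/\pi\le c_k=\psi(0)\le2k/\pi$. With $\omega=3k^2$, let $Z$ have one of the two densities
$$\psi(z)(1\pm\sin\omega z).$$
For both signs, $P(|Z|>z)\le z^{1-2k}$ and $EZ^2\le3$. Moreover $EZ=0$, because $\widehat\psi$ vanishes near $\omega$. Let $\bar Z$ be the point of $[-b,b]$ nearest to $Z$, and put $Y=e^{\tau\bar Z}$. Then
$$E|Y-1-\tau Z|\le3\tau^2+\tau b^{2-2k}\le3\tau b^{-k}.\tag{14}$$

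Let $\Gamma_1>\Gamma_2>\cdots$ be a Poisson process with intensity $e^{-x}dx$, marked by independent copies $Z^{(r)}$ of $Z$. Set
$$X_1=\Gamma_1,\qquad X_2=\dots=X_d=\max_r\big(\Gamma_r+\tau\bar Z^{(r)}\big).$$
This vector has an extreme-value copula $C_\pm$, with $\ell_\pm(x,y,0,\dots,0)=E\max(x,yY/EY)$. The variables $X_1$ and $X_2-\log EY$ are standard Gumbel.

The difference $X_2-X_1$ lies between $\tau\bar Z^{(1)}$ and $\tau\bar Z^{(r^*)}$, where $r^*$ attains the maximum. The law of $Z^{(r^*)}$ has density $Y/EY\le e$ with respect to that of $Z$. Thus $E(X_2-X_1)^2\le K\tau^2$. By (14), also $|\log EY|\le K\tau$. Hence $C_\pm\in\mathcal C_\sigma$ if $\kappa$ is small.

*Separation.* Let $z_0=\pi/(2\omega)$ and $\mathbf x=(1+\tau z_0,1,0,\dots,0)$. By (14), $\ell_\pm(\mathbf x)$ is within $6\tau b^{-k}$ of $1+\tau z_0+\tau E(Z-z_0)^+$. Therefore
$$|\ell_+(\mathbf x)-\ell_-(\mathbf x)|\ge2\tau|I|-12\tau b^{-k},\qquad I=\int_0^\infty x\,h(x)\,dx,$$
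where $h(x)=\psi(z_0+x)\cos\omega x$.

The Fourier transform of $h$ vanishes near zero, so $\int h=\int xh(x)\,dx=0$ over the real line. Using $|x|=\pi^{-1}\int(1-\cos\xi x)\,\xi^{-2}d\xi$, we find
$$I=\frac12\int|x|h(x)\,dx=-\frac1{2\pi}\int_{-2k}^{2k}\frac{\widehat\psi(\xi)\cos(\xi z_0)}{(\omega+\xi)^2}\,d\xi.$$
On the range of integration, $\cos(\xi z_0)\ge1/2$ and $\omega+\xi\le4k^2$. Thus
$$|I|\ge\frac{\psi(0)}{32k^4}\ge\frac1{32\pi k^4}.$$
If $\kappa$ is small, then $b$ is so large that $12b^{-k}\le1/(32\pi k^4)$ for all $k\ge2$. By homogeneity, $\|A_+-A_-\|_\infty\ge c\tau k^{-4}$, as required.

*Ranks.* Let $Z_1,\dots,Z_l$ be independent copies of $Z$, with $l\le k$. Writing $y_1=0$, the density of $(Z_2-Z_1,\dots,Z_l-Z_1)$ at $(y_2,\dots,y_l)$ is
$$\int\prod_{i=1}^l\psi(y_i+z)\,\prod_{i=1}^l\{1\pm\sin\omega(y_i+z)\}\,dz.$$
As a function of $z$, the first product has its Fourier transform supported on $[-2kl,2kl]\subset(-\omega,\omega)$. The second is a trigonometric polynomial in $\omega z$, so only its constant term contributes to the integral. A change of sign translates this polynomial by $\pi/\omega$ and leaves the constant term unchanged. Hence the law of the differences is the same for both signs.

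In a sample of size $n$, let $x_i$ and $Z_i$ be the top Poisson point of observation $i$ and its mark. These $2n$ variables are independent. If $|Z_i|\le b$ and the two top points are more than $2\tau b$ apart, then $X_{i2}=x_i+\tau Z_i$. The gap $\Gamma_1-\Gamma_2$ is standard exponential, so these conditions hold for all $i$ except with probability
$$n(b^{1-2k}+2\tau b)\le2/b.$$

Split the ordered $x_i$ into clusters at the gaps exceeding $2\tau b$. A cluster with more than $k$ points contains an increasing chain of $k+1$ points with steps at most $2\tau b$. The probability of this is at most
$$n^{k+1}(2\tau b)^k=nb^{-k}\le1/b.$$

Outside these exceptional events, different clusters are ordered alike in all coordinates. The rank array is then a fixed function of the $x_i$ and of the differences of the $Z_i$ within the clusters of size at most $k$. These data have the same law for both signs. The laws of the rank arrays are therefore at total variation distance at most $6/b$, which is at most $1/4$ for small $\kappa$. $\square$

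*Proof of Theorem 4.1.* With known margins, use the estimator
$$\Psi_{\mathbf w}\Big(\frac m{1+m}+\mathbb P_n\big(\eta(\mathbf w)-U_1^{1/m}\big)\Big).$$
Its uniform error is at most $4\Xi$, and Lemma 2.4 applies. With unknown margins, use $\widetilde A_n$ if $\sigma\ge\lambda_n$, and otherwise the non-random estimator $m(\mathbf w)$. Theorem 2.1 and (1) give the upper bound.

For the lower bounds we use Le Cam's two-point argument. Given $\widehat A$, two models and a point $\mathbf w$, consider the test that selects the model whose value of $A(\mathbf w)$ is closer to $\widehat A(\mathbf w)$. If its two error probabilities sum to at least $1/2$, the risk under one of the models is at least one eighth of the difference between the two values.

First compare $C_{\sigma,1/2}$ and $C_{\sigma,p}$ with $p=1/2+\kappa'/\sqrt n$, where $\kappa'$ is a small absolute constant. The sample is a function, not depending on $p$, of $n$ independent triples $(W_0,W_1,W_2)$. The Kullback–Leibler divergence between the two laws of these triples is $O(\kappa'^2)$. By Pinsker's inequality, the error probabilities of any test sum to at least $1/2$. The values of $A(\mathbf w^0)$ differ by $\kappa'\sigma/(6\sqrt n)$, so
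$$\mathcal R_n(\sigma)\ge\mathcal R_n^0(\sigma)\ge c\sigma/\sqrt n.$$

Next compare the copulas of Lemma 4.3 at a point maximizing $|A_+-A_-|$, with the margins that Lemma 4.2 provides for the test. This gives $\mathcal R_n(\sigma)\ge c\chi^{-4}\min(\sigma,1/n)$. Averaging the two lower bounds completes the proof. $\square$

## 5. DISCUSSION

Ignoring the margins costs at most a constant factor in minimax risk as long as $\sigma\ge(\log n)^2/\sqrt n$. For $\sigma\le n^{-1-\epsilon}$ it costs a factor of order $\sqrt n$, and no estimator improves by more than a constant factor on simply assuming perfect dependence. In between, the exact power of the logarithm remains open.

The estimator $\widetilde A_n$ need not be convex. It may be replaced by any genuine Pickands dependence function whose uniform distance to it is within $\lambda_n$ of the smallest possible. By the triangle inequality, Theorem 2.1 remains valid.

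Proposition 3.1 is a worst-case statement, proved for a copula with a singular component. We make no such claim for smooth families like the logistic one. The FF entries of [9] that prompted our question appear to have a simpler cause. Under perfect dependence the FF estimate is non-random, with error $-(1-m^2)/(2n)+o(1/n)$. For $d=3$, the mean square of the leading term over the simplex is about $0.10/n^2$, and the two reported values are about $0.12/n^2$. Theorem 4.1 shows that no correction can lower the worst-case error below $1/n$ by more than logarithmic factors once $\sigma\ge1/n$.

Our results concern rates in fixed dimension. We have not optimized the constants or studied $\widetilde A_n$ by simulation.
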